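# A linking obstruction to the constraint qualification of primal-dual interior point QP-free algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual interior point QP-free algorithms treat equality constraints by relaxing them to inequalities and penalizing the resulting gap. The penalty parameter is kept finite by a constraint qualification that excludes infeasible stationary points of the gap. In this paper, we ask which compact feasible sets are compatible with this qualification, for smooth constraints whose gap has bounded level sets. When the inequality constraints define a convex set, the qualification is shown to force the feasible set to be contractible in the complement of a nearby level set of the equality constraints. For $m\ge2$ regular equations in $n$ variables, without inequalities, this is the only obstruction if $3m\ge n+6$ or $n=3$. When it vanishes in these cases, the equations can be changed away from the feasible set so that even the stronger linear independence condition holds. Such a change is possible for every system of $m\ge 2$ equations exactly when $2m\ge n+2$. In particular, a closed curve in $\mathbb R^3$ is compatible with the qualification if and only if it is a trivial link. A compact hypersurface in $\mathbb R^n$, $n\ge2$, is compatible only if it is a homotopy sphere.

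**MSC:** 90C30; 90C51; 57R40

**Keywords:** equality constraints; primal-dual interior method; constraint qualification; infeasible stationary point; linking

## 1 Introduction

This paper concerns the nonlinear program

$$
(\mathrm P)\qquad \min f(x),\quad\text{s.t. } g_j(x)=0,\ j\in I^\ell;\quad g_j(x)\le0,\ j\in I^\imath, \tag{1}
$$

where $x\in\mathbb R^n$, $I^\ell=\{1,\dots,m\}$ with $m\ge1$, and $I^\imath$ is finite and possibly empty. Mayne and Polak [2] made feasible direction methods applicable to (P) by passing to

$$
(\mathrm P_\rho)\qquad \min f(x)+\rho\varphi(x),\quad\text{s.t. } g_j(x)\le0,\ j\in I^\ell\cup I^\imath,\qquad \varphi:=-\sum_{j\in I^\ell}g_j. \tag{2}
$$

Tits et al. [3] combined this relaxation with a *primal-dual interior point* (PDIP) iteration and a rule for raising $\rho$. Jian et al. [1] added a working set and obtained a globally and superlinearly convergent QP-free algorithm. Both analyses rest on one *constraint qualification* (CQ), called H3 in [1] and below. It asks that the active gradients be independent on the feasible set of $(\mathrm P_\rho)$, and that $\varphi$ have no KKT point on that set which is infeasible for (P). In [1], Remark 7, H3 is presented as a substantial weakening of the requirement that all equality gradients and active inequality gradients be independent there.

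Let us recall what is known about assumptions of this kind. Wächter and Biegler [4] showed that interior methods can converge to infeasible points on well-posed problems. Dolgopolik [5] gave analytic conditions under which an exact penalty function has no infeasible stationary point. Other analyses, such as that of Facchinei et al. [6], admit these points as a possible outcome. On the topological side, lower level sets keep their homotopy type as long as no KKT point is passed (see Jongen et al. [7]), and Wilson [8] studied the analogous question for Lyapunov functions.

For a two-sided measure of infeasibility, this deformation principle settles the matter. Suppose that there are only equations $g=0$, and that $\|g\|^2$ has bounded level sets and no infeasible stationary point. Then a regular solution set is a closed contractible manifold, that is, one point. The one-sided relaxation (2) behaves differently. The unit sphere satisfies H3 when it is approached from outside, and so does any product of spheres.

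This raises three questions, which to our knowledge have not been studied. First, which compact feasible sets can satisfy H3? Second, when H3 fails, can it be restored by writing the constraints differently? Third, does H3 allow more feasible sets than linear independence does?

The closest results that we know belong to differential topology. Hector and Peralta-Salas [9] studied the submanifolds that are fibres of submersions, with no growth condition and no one-sided constraints. Hirsch [10] related the contractibility of a parallel copy of a submanifold to its compression into a hyperplane. Case III in the proof of Theorem 3 is a variant of that idea. It also borrows from Penrose et al. [11] the device of absorbing the singularities of a map in a contractible set.

We work with smooth constraints that are regular on a compact feasible set, and we always require H3 together with bounded level sets of $\varphi$. The results are as follows.

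- (a) If the inequality constraints define a contractible set, then H3 implies that the feasible set can be shrunk to a point without meeting a nearby level set of the equality constraints. We then call the constraints *unlinked* (Theorem 1).
- (b) Without inequalities, and with independent active gradients, the rank of the linking pairing bounds the number of infeasible stationary points from below, provided that they are nondegenerate (Theorem 2).
- (c) Suppose that there are no inequalities, $m\ge2$, and $3m\ge n+6$ or $n=3$. Then H3 can be restored by changing the equations away from the feasible set if and only if they are unlinked. In these dimensions H3 and linear independence allow exactly the same feasible sets (Theorem 3).
- (d) For $m\ge2$ equations, the restoration is always possible if and only if $2m\ge n+2$ (Theorem 3 and Proposition 2).
- (e) For one equation in $n\ge2$ variables, the feasible set must be a homotopy sphere approached from outside. This is also sufficient if $n\ne4,5$ (Theorem 4).

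Throughout, smooth means $C^\infty$, $e=(1,\dots,1)^T\in\mathbb R^m$, and $\|\cdot\|$ is the Euclidean norm. A map is proper if preimages of compact sets are compact.

## 2 Construction of the linking condition

We use the notation

$$
\begin{aligned}
&g_\ell=(g_j,\ j\in I^\ell),\qquad I(x)=\{j\in I^\ell\cup I^\imath: g_j(x)=0\},\qquad q=n-m,\\
&\Omega=\{x: g_j(x)\le0,\ j\in I^\imath\},\qquad \tilde X=\{x\in\Omega: g_\ell(x)\le0\},\qquad X=\{x\in\Omega: g_\ell(x)=0\}.
\end{aligned}
$$

When $I^\imath=\emptyset$, we have $\Omega=\mathbb R^n$ and write $g$ for $g_\ell$. The hypotheses are the following.

**H1** The functions $g_j$ are smooth, $X$ is nonempty and compact, and $\{\nabla g_j(x),\ j\in I(x)\}$ is linearly independent for each $x\in X$.

**H2** The set $\{x\in\tilde X:\varphi(x)\le c\}$ is bounded for each $c$.

**H3** At every $x\in\tilde X$,

- (i) $\{\nabla g_j(x),\ j\in I(x)\}$ is linearly independent;
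- (ii) if $x\notin X$, the equation $\sum_{j\in I^\ell}\nabla g_j(x)=\sum_{j\in I(x)}\lambda_j\nabla g_j(x)$ has no solution $\lambda\ge0$.

**H3⁺** At every $x\in\tilde X$, $\{\nabla g_j(x),\ j\in I^\ell\cup I(x)\}$ is linearly independent.

**Remark 1** (Analysis for H2) Only H3 is taken from [1, 3]. Hypothesis H2 is automatic when $\Omega$ is bounded. It is also a natural condition on the data for the boundedness of the iterates assumed in [1]. Indeed, if $f\ge f_0$ on $\tilde X$, then $\varphi(x^k)+(f(x^k)-f_0)/\rho_k$ increases neither in a descent step nor when $\rho_k$ is raised.

**Remark 2** (Analysis for H3) The points violating H3(ii) are the KKT points of $\min\{\varphi(x):x\in\tilde X\}$ that lie outside $X$. We call them *infeasible stationary points*. H3⁺ implies H3, since at $x\notin X$ some gradient on the left of the equation in (ii) does not occur on the right. If $m=1$ and $I^\imath=\emptyset$, both hypotheses say that $\nabla g\ne0$ on $\tilde X$.

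We first describe the constraints near $X$.

**Lemma 1** *Suppose that H1 holds. Then there are $\delta>0$ and a homeomorphism $\Psi$ of $X\times(-\delta,\delta)^m$ onto a relatively open subset of $\Omega$ such that*

$$
\Psi(x,0)=x,\qquad g_\ell(\Psi(x,y))=y. \tag{3}
$$

*If $I^\imath=\emptyset$, then $X$ is a smooth $q$-manifold and $\Psi$ is a diffeomorphism onto its image.*

*Proof* Each $\bar x\in X$ has a neighbourhood on which the gradients indexed by $I(\bar x)$ are independent and the other constraints are negative. On it, choose smooth fields $v_1,\dots,v_m$ such that, for $j\in I(\bar x)$, $\nabla g_j^Tv_i$ is $1$ if $j=i$ and $0$ otherwise. A finite partition of unity gives fields on an open set $O\supset X$ that satisfy these relations for $j\in I^\ell$. For $j\in I^\imath$ they satisfy $\nabla g_j^Tv_i=0$ near every zero of $g_j$ in $O$. Hence the trajectories of $\sum_i y_iv_i$ preserve the sign of each inequality constraint, and $g_\ell$ has velocity $y$ along them.

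For small $\delta$, let $\Psi(x,y)$ be the point reached from $x$ at time one. Its inverse is obtained by reading off $y=g_\ell$ and flowing backwards. The image consists of the points of $\Omega\cap O$ with $g_\ell\in(-\delta,\delta)^m$ whose backward trajectory exists up to time one, and this set is relatively open. The last claim follows from the smoothness of flows. □

For $0<|\varepsilon|<\delta$, put

$$
X_\varepsilon=\Psi(X\times\{-\varepsilon e\}).
$$

This is the part of the level set $\{x\in\Omega: g_\ell(x)=-\varepsilon e\}$ that lies near $X$.

**Definition 1** The constraints are *unlinked* if, for small $\varepsilon>0$, the inclusion $X\to\Omega\setminus X_\varepsilon$ is homotopic to a constant map.

**Remark 3** Through $\Psi$, each compactly supported diffeomorphism of $(-\delta,\delta)^m$ induces a homeomorphism of $\Omega$. So Definition 1 does not depend on $\varepsilon$. If $m\ge2$, these diffeomorphisms carry any ordered pair of distinct points to any other. In that case the condition is unaffected by sign changes and constant scalings of the equations. It is then also equivalent to the contractibility of $X_\varepsilon$ within $\Omega\setminus X$.

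**Definition 2** Let $I^\imath=\emptyset$. A *modification* of $g$ is a smooth map $\hat g:\mathbb R^n\to\mathbb R^m$ that vanishes exactly on $X$ and agrees with $g$ near $X$.

A modification leaves the feasible set, the KKT points and the multipliers of (P) unchanged. It changes only the relaxation (2), away from $X$.

## 3 Analysis of necessity

In this section, we first turn H3 into a flow that reduces $\varphi$. We then use the flow to map all of $\Omega$ into the complement of $X_\varepsilon$ without moving $X$.

**Lemma 2** *Suppose that H1, H2 and H3 hold. Then there is a continuous map $\gamma(x,t)\in\tilde X$, defined for $x\in\tilde X$ and $0\le t<\varphi(x)$, such that $\gamma(x,0)=x$ and $\varphi(\gamma(x,t))=\varphi(x)-t$.*

*Proof* Let $x\in\tilde X\setminus X$. Consider a relation $\lambda_0\nabla\varphi(x)+\sum_{j\in I(x)}\lambda_j\nabla g_j(x)=0$ with nonnegative coefficients. By H3(ii), $\lambda_0=0$, and then all coefficients vanish by H3(i). Gordan's theorem therefore gives a vector $v_x$ with $\nabla\varphi(x)^Tv_x<0$ and $\nabla g_j(x)^Tv_x<0$ for $j\in I(x)$. These inequalities persist on a neighbourhood of $x$ on which the other constraints are negative.

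A partition of unity and a normalization yield a smooth field $v$ on a neighbourhood of $\tilde X\setminus X$ such that

$$
\nabla\varphi^Tv=-1,\qquad \nabla g_j^Tv<0\ \text{ wherever } g_j=0 .
$$

Its forward trajectories cannot leave $\tilde X$. By H2, the sets $\{x\in\tilde X: c_1\le\varphi(x)\le c_2\}$ with $c_1>0$ are compact subsets of the domain of $v$. So the flow $\gamma(x,t)$ exists for $t<\varphi(x)$. □

Part (i) of the next theorem is the standard deformation principle [7]. Part (ii) is the obstruction on which this paper is based.

**Theorem 1** *Suppose that H1, H2 and H3 hold. Then*

- (i) *$X$ is a strong deformation retract of $\tilde X$;*
- (ii) *for small $\varepsilon>0$, there is a continuous map $R:\Omega\to\Omega\setminus X_\varepsilon$ that fixes every point of $X$. In particular, if $\Omega$ is contractible (for example, convex), then the constraints are unlinked.*

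*Proof* (i) The compact sets $\{x\in\tilde X:\varphi(x)\le c\}$ decrease to $X$ as $c\downarrow0$. Fix $c\in(0,\delta)$ for which this set lies in the image of $\Psi$, and let $\pi$ be the first component of $\Psi^{-1}$. For $y\le0$, put $\sigma(y)=cy/\max\{c,\|y\|_1\}$. For $x\in\tilde X$ and $t\in[0,1]$, define

$$
\begin{aligned}
h^1(x,t)&=\begin{cases}x,&\varphi(x)\le c,\\ \gamma\big(x,t(\varphi(x)-c)\big),&\varphi(x)\ge c,\end{cases}\qquad\quad r(x)=\pi\big(h^1(x,1)\big),\\
h^2(x,t)&=\Psi\Big(r(x),\ \sigma\big(g_\ell(h^1(x,1-t))\big)\Big),\\
h^3(x,t)&=\Psi\Big(r(x),\ (1-t)\,\sigma\big(g_\ell(x)\big)\Big).
\end{aligned} \tag{4}
$$

These maps are continuous, take values in $\tilde X$, and fix $X$. By (3), $h^2(\cdot,0)=h^1(\cdot,1)$, and clearly $h^3(\cdot,0)=h^2(\cdot,1)$. Their concatenation $h:\tilde X\times[0,1]\to\tilde X$ joins the identity to $r:\tilde X\to X$.

(ii) Let $0<\varepsilon<c/m$, so that $\varphi<c$ on $X_\varepsilon$. Put

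$$
F=\{x\in\tilde X: g_j(x)=0\text{ for some } j\in I^\ell\}.
$$

First, we show that the path $h(x,\cdot)$ misses $X_\varepsilon$ when $x\in F$. If $\varphi(x)\le c$, the first two stages stay at $x$, which is not in $X_\varepsilon$. If $\varphi(x)>c$, they stay in $\{\varphi\ge c\}$. In the third stage one component of $g_\ell$ is zero throughout, so $g_\ell\ne-\varepsilon e$.

Second, let $B$ be the set of $x\in\tilde X$ whose path meets $X_\varepsilon$. It is closed because $[0,1]$ is compact, and it is disjoint from $F$. Choose a continuous $\tau:\tilde X\to[0,1]$ with $\tau=0$ on $F$ and $\tau=1$ on $B$, and put

$$
R(x)=h(x,\tau(x)),\qquad x\in\tilde X .
$$

If $x\in B$, then $R(x)=r(x)\in X$. If $x\notin B$, the whole path misses $X_\varepsilon$. In both cases $R(x)\notin X_\varepsilon$.

Finally, the closed set $\Omega'=\{x\in\Omega:\max_{j\in I^\ell}g_j(x)\ge0\}$ misses $X_\varepsilon$, and $\Omega'\cup\tilde X=\Omega$, $\Omega'\cap\tilde X=F$. Since $R$ is the identity on $F\supset X$, it extends continuously by the identity on $\Omega'$. Composing a contraction of $X$ within $\Omega$ with $R$ gives a contraction of $X$ within $\Omega\setminus X_\varepsilon$. □

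The homological part of this obstruction can be counted. Let $I^\imath=\emptyset$ and $S^n=\mathbb R^n\cup\{\infty\}$, and take (co)homology with coefficients in $\mathbb Z_2$. Define the *linking rank*

$$
L(g)=\operatorname{rank}\big(H_*(X)\to H_*(S^n\setminus X_{-\varepsilon},\infty)\big),\qquad \varepsilon>0\text{ small}. \tag{5}
$$

For curves in $\mathbb R^3$, the map in degree one is given by the matrix of linking numbers modulo 2 between the components of $X$ and those of $X_{-\varepsilon}$. Recall that a KKT point is *nondegenerate* if strict complementarity holds and the reduced Lagrangian Hessian is nonsingular.

**Theorem 2** *Suppose that $I^\imath=\emptyset$, that H1, H2 and H3(i) hold, and that all infeasible stationary points are nondegenerate. Then there are at least $L(g)$ of them.*

*Proof* We may assume that their number $N$ is finite. We use the following facts from [7], Chapter 3, valid when the active gradients are independent and the lower level sets are compact. The homotopy type of the lower level set does not change when no KKT point is passed, and one cell is attached for each nondegenerate KKT point that is passed.

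A small lower level set of $\varphi$ deforms onto $X$ by Lemma 1, and $\tilde X$ deforms onto a large one by the construction in Lemma 2. Hence

$$
N\ge\dim H^*(\tilde X,X)\ge\operatorname{codim}\Lambda, \tag{6}
$$

where $\Lambda\subset H^*(X)$ is the image of $H^*(\tilde X)$.

Fix an open ball containing $X_{-\varepsilon}$. By Sard's theorem, choose a regular value $y<0$ of $g$ such that $y/\|y\|$ is a regular value of $g/\|g\|$. Take it so large in norm that $Y=g^{-1}(y)$ misses the ball. By H2, $E=g^{-1}(\{ty:0\le t\le1\})\subset\tilde X$ is a compact manifold with boundary $X\cup Y$, and it misses $X_{-\varepsilon}$.

For $\alpha\in H^*(\tilde X)$, the boundary of $\alpha\frown[E]$ is $\alpha\frown[X]+\alpha\frown[Y]$. The second class lies in the complement of the ball in $S^n$, which contracts to $\infty$. So $\alpha\frown[X]$ is in the kernel of the map in (5). By Poincaré duality, $L(g)\le\operatorname{codim}\Lambda$, and (6) completes the proof. □

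## 4 Analysis of sufficiency

In this section $I^\imath=\emptyset$ and H1 holds. We first show that H2 and H3⁺ can be restored exactly when $X$ can be drawn out to infinity along an embedded cylinder. We then construct such a cylinder from the contraction in Definition 1.

**Definition 3** An *escape* for $g$ is a proper smooth embedding $u:X\times[0,\infty)\to\mathbb R^n$ with $u(x,0)=x$ such that the map

$$
b:X\to\mathbb R^m\setminus\{0\},\qquad b(x)=\nabla g(x)^T\partial_tu(x,0),
$$

is homotopic to the constant $-e$.

The existence of an escape is unaffected by a diffeomorphic change of the variable $x$.

**Proposition 1** *The map $g$ has a modification satisfying H2 and H3⁺ if and only if it has an escape.*

*Proof* Let $\hat g$ be such a modification, and let $u(x,t)$ be the trajectory of $-\nabla\hat g(\nabla\hat g^T\nabla\hat g)^{-1}e$ that starts at $x\in X$. Then $\hat g(u(x,t))=-te$. By H2 and H3⁺, the trajectory exists for all $t\ge0$. The same identity shows that $u$ is a proper injective immersion with $b\equiv-e$.

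Conversely, let $u$ be an escape. The construction has three steps.

*Step A: Arrange that $u(x,t)=\Psi(x,-te)$ for small $t$.* The map $B\mapsto-Be$ from $GL_m(\mathbb R)$ to $\mathbb R^m\setminus\{0\}$ is a fibre bundle. Lifting the homotopy in Definition 3 and smoothing, we obtain a smooth $B:X\to GL_m(\mathbb R)$, homotopic to the constant identity matrix, with $-B(x)e=b(x)$. Extend $u$ smoothly to small negative $t$, write $t(y)=-e^Ty/m$, and put

$$
\Psi'(x,y)=\Psi(x,B(x)y)+u(x,t(y))-\Psi(x,t(y)b(x)).
$$

Then $\Psi'(x,-te)=u(x,t)$ and $\nabla g(x)^T\partial_y\Psi'(x,0)=B(x)$. Thus, near $X\times\{0\}$, the maps $\Psi'$ and $\Psi$ are tubular neighbourhoods of $X$ that induce homotopic trivializations of its normal bundle. By the uniqueness of tubular neighbourhoods and the isotopy extension theorem ([12], Chapters 4 and 8), some diffeomorphism $\Theta$ of $\mathbb R^n$ satisfies $\Theta\circ\Psi'=\Psi$ near $X\times\{0\}$. Replace $u$ by $\Theta\circ u$. For small $\eta>0$, the formula $\Psi(x,-te)$ extends $u$ to an embedding of $X\times(-\eta,\infty)$.

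*Step B: Thicken the cylinder.* Let $e^\perp=\{w\in\mathbb R^m:e^Tw=0\}$. A vector bundle over $X\times(-\eta,\infty)$ is the pullback of its restriction to $X\times\{0\}$. Hence there are linear maps $N(x,t):e^\perp\to\mathbb R^n$, smooth in $(x,t)$, that trivialize the normal bundle of $u$ and agree with $\partial_y\Psi(x,-te)$ on $e^\perp$ for small $|t|$. Let $\chi(t)$ be a cutoff function with small support that equals one near zero. For small $w\in e^\perp$, put

$$
U(x,t,w)=\chi(t)\Psi(x,-te+w)+(1-\chi(t))\big(u(x,t)+N(x,t)w\big).
$$

Along $w=0$, this map equals $u$ and has an invertible differential. So it embeds a neighbourhood of $\{w=0\}$. Choose a smooth $a(t)>0$ such that $U$ embeds $T=\{(x,t,w):\|w\|<a(t)\}$ and $\|U(x,t,w)-u(x,t)\|\le1$ on $T$.

*Step C: Define the constraints.* Choose a smooth $k(t)>0$ with $k=1$ near zero and $k(t)\ge4mt/a(t)$. On the open set $U(T)$, define

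$$
G(U(x,t,w))=-te+k(t)w. \tag{7}
$$

The map $G$ is a submersion, vanishes exactly on $X$, and agrees with $g$ near $X$ by (3).

If $G\le0$, then $t=-e^TG/m\ge0$ and $w_j\le t/k(t)$ for all $j$. Since $e^Tw=0$, it follows that

$$
\|w\|\le\|w\|_1\le 2mt/k(t)\le a(t)/2 .
$$

The map $U$ is proper on $\{t\ge0,\ \|w\|\le a(t)/2\}$, because $u$ is proper. Therefore $Z=\{G\le0\}$ is closed in $\mathbb R^n$.

Take a smooth $\omega:\mathbb R^n\to[0,1]$ that equals one near $Z$ and has support in $U(T)$, and put

$$
\hat g=\omega G+(1-\omega)e .
$$

Outside $Z$, some component of $\hat g$ is positive, and near $Z$ we have $\hat g=G$. So $\hat g$ is a modification with relaxed feasible set $Z$, and H3⁺ holds. On $Z$ the gap $-e^T\hat g$ equals $mt$, which gives H2. □

Two further lemmas are needed.

**Lemma 3** *If $m\ge2$ and $X$ lies in a hyperplane, then $g$ has an escape.*

*Proof* Put $u(x,t)=x+t\nu$, where $\nu$ is a unit normal of the hyperplane. Since $g(u(x,t))/t\to b(x)$ uniformly as $t\downarrow0$, the map $b$ is homotopic in $\mathbb R^m\setminus\{0\}$ to $g(u(\cdot,1))$. The latter factors through an open half-space on which $g\ne0$, so it is homotopic to a constant. As $\mathbb R^m\setminus\{0\}$ is connected, the constant can be taken to be $-e$. □

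**Lemma 4** *Let $W\subset\mathbb R^n$ be open and star-shaped, and let $K\subset W$ be compact. Then there is a diffeomorphism $\Theta:W\to\mathbb R^n$ that fixes every point of $K$.*

*Proof* We give the classical argument. Assume that the centre is $0$ and that $W\ne\mathbb R^n$. Choose a smooth $\zeta\ge1$ on $W$ that equals one near $0$ and on all segments from $0$ to $K$, and that satisfies $\zeta(x)\ge1/\operatorname{dist}(x,\mathbb R^n\setminus W)$ outside a compact subset of $W$. Put $\Theta(x)=x\int_0^1\zeta(sx)\,ds$.

This map preserves rays from $0$, and on each ray it replaces the distance $s$ by $\int_0^s\zeta$. That integral has a positive derivative and diverges at the end of the part of the ray in $W$. So $\Theta$ is a bijective local diffeomorphism, and it fixes $K$. □

We can now prove the main result.

**Theorem 3** *Suppose that $I^\imath=\emptyset$, $m\ge2$ and H1 holds. Consider the statements*

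- (A) *$g$ has a modification satisfying H2 and H3⁺;*
- (B) *$g$ has a modification satisfying H2 and H3;*
- (C) *the constraints are unlinked.*

*Then (A) ⇒ (B) ⇒ (C). Moreover,*

- (i) *if $2m\ge n+2$, all three statements are true;*
- (ii) *if $(n,m)=(3,2)$, each of them holds if and only if $X$ is a trivial link;*
- (iii) *if $3m\ge n+6$, the three statements are equivalent.*

*Proof* Remark 2 gives (A) ⇒ (B). Theorem 1 gives (B) ⇒ (C), because (C) depends only on $g$ near $X$. By Proposition 1, (A) follows once an escape is found.

*Case I: $2m\ge n+2$, that is, $n\ge2q+2$.* The secant lines of $X$ and its affine tangent spaces are covered by smooth images of manifolds of dimensions $2q+1$ and $2q$. So some point $o$ lies on none of them. Then $u(x,t)=x+t(x-o)$ is a proper injective immersion. Since $q\le m-2$, every map $X\to\mathbb R^m\setminus\{0\}$ is homotopic to a constant. Thus $u$ is an escape.

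*Case II: $(n,m)=(3,2)$.* A trivial link is carried into a plane by a diffeomorphism of $\mathbb R^3$, and then (A) follows from Lemma 3.

Conversely, assume (C), and let $M$ be the complement of the open tube $\Psi(X\times\{\|y\|<\varepsilon\|e\|\})$. It is a deformation retract of $\mathbb R^3\setminus X$. By Remark 3, each component of $X_\varepsilon$ is a simple closed curve in $\partial M$ that is contractible in $M$. By Dehn's lemma [13], such a curve bounds an embedded disc in $M$. The discs have disjoint boundaries, so the usual exchange along innermost circles of intersection makes them disjoint. Adding the annuli $\Psi(X\times\{-te:0\le t\le\varepsilon\})$, we see that the components of $X$ bound disjoint discs. Thus $X$ is a trivial link.

*Case III: $3m\ge n+6$, that is, $2m\ge q+6$.* Assume (C). We draw a singular cylinder and then remove its singularities from both the source and the target.

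*Step A: A singular cylinder.* By Remark 3, $X_\varepsilon$ is contractible within the connected open set $\mathbb R^n\setminus X$. So there is a proper continuous map $p_0:X\times[0,\infty)\to\mathbb R^n$ of the following form. It equals $\Psi(x,-te)$ for $t\le\varepsilon$. Afterwards, avoiding $X$, it contracts $X_\varepsilon$ to a point and moves that point to infinity. Choose $t_0\in(0,\varepsilon/4)$ such that the images of $\{t\le2t_0\}$ and $\{t\ge\varepsilon/2\}$ are a positive distance apart.

By Thom's transversality theorems ([14], Chapter II), the smooth maps from a $(q+1)$-manifold to $\mathbb R^n$ with the following two properties are dense in the Whitney topology:

- the pairs of distinct points with equal images form a manifold of dimension $2(q+1)-n=q+2-m$;
- the points at which the differential is not injective form finitely many manifolds of smaller dimension.

Smooth $p_0$ without changing it on $\{t\le\varepsilon/2\}$, approximate it on $\{t>0\}$ by such a map, and interpolate on $t_0\le t\le2t_0$. If the approximations are close enough, the resulting smooth map $p$ is proper, equals $p_0$ for $t\le t_0$, embeds $\{t\le\varepsilon/2\}$, and keeps the images of $\{t\le 2t_0\}$ and $\{t\ge\varepsilon/2\}$ disjoint.

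Let $\Sigma$ consist of the points at which $p$ is not an immersion and the points that share their image with another point. Then $\Sigma\subset\{t>2t_0\}$. Hence $\Sigma$ is covered by countably many smooth images of manifolds of dimension at most $q+2-m$. It is also closed: by properness, a limit of double points is either a double point or a point near which $p$ is not injective.

*Step B: Remove the singularities.* If $\Sigma=\emptyset$, then $p$ is an escape. Otherwise, put

$$
A=\{(x,t):(x,s)\in\Sigma\text{ for some } s\le t\}.
$$

This closed set misses $\{t\le2t_0\}$ and is covered by countably many smooth images of manifolds of dimension at most $q+3-m$. The points

$$
(1-s)\,p(z)+s\,p(z'),\qquad z\in A,\quad z'\in X\times[0,\infty),\quad s\in\mathbb R, \tag{8}
$$

form a null set, since

$$
(q+3-m)+(q+1)+1<q+m=n .
$$

Choose a point $o$ not of the form (8), and define

$$
D=\{o+s(p(z)-o): z\in A,\ s\ge1\},\qquad W=\mathbb R^n\setminus D .
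$$

The set $p(A)$ is closed and misses $o$, so $D$ is closed. Thus $W$ is open and star-shaped about $o$.

We claim that $p^{-1}(D)=A$. Clearly $A\subset p^{-1}(D)$. Suppose that $p(z')=o+s(p(z)-o)$ with $z\in A$ and $s\ge1$. If $s>1$, then $o$ has the form (8), which is excluded. So $p(z')=p(z)$, and either $z'=z$ or $z'\in\Sigma$. In both cases $z'\in A$.

Consequently, $p$ restricts to a proper injective immersion of $M_0=(X\times[0,\infty))\setminus A$ into $W$.

*Step C: Stretch the source and the target.* The set $M_0$ meets each half-line $\{x\}\times[0,\infty)$ in an interval $[0,t_x)$ with $2t_0<t_x\le\infty$. Choose a smooth $\zeta\ge1$ on $M_0$ with $\zeta=1$ for $t\le t_0$ and $\zeta\ge1/\operatorname{dist}(\cdot,A)$ for $t\ge2t_0$. The integral in

$$
\Xi(x,t)=\Big(x,\int_0^t\zeta(x,s)\,ds\Big)
$$

diverges as $t\uparrow t_x$. So $\Xi$ is a diffeomorphism of $M_0$ onto $X\times[0,\infty)$, and it is the identity for $t\le t_0$.

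By Lemma 4, there is a diffeomorphism $\Theta:W\to\mathbb R^n$ that fixes $p(X\times[0,t_0])$. Then $u=\Theta\circ p\circ\Xi^{-1}$ is a proper embedding that equals $\Psi(x,-te)$ for $t\le t_0$. It is therefore an escape, and the proof is complete. □

For one equation the restriction is stronger.

**Theorem 4** *Suppose that $I^\imath=\emptyset$, $m=1$, $n\ge2$ and H1 holds. If $g$ has a modification satisfying H2 and H3, then $X$ is a homotopy $(n-1)$-sphere and $g<0$ just outside it. The converse holds if $n\ne4,5$.*

*Proof* By Remark 2 and Proposition 1, there is an escape $u$. Let $C$ be the complement of a large open ball containing $X$. For each component $X'$ of $X$, the set $u(X'\times[0,\infty))$ is closed and unbounded, and its frontier lies in $X'$. So it contains the connected set $C$. Since $u$ is injective, $X$ is connected and $u$ points outwards. As $b<0$, we have $g<0$ just outside $X$.

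For large $c$,

$$
u(X\times[c,\infty))\subset C\subset u(X\times[0,\infty)).
$$

The composite inclusion is a homotopy equivalence, and $C$ has the homotopy type of $S^{n-1}$. Hence $X$ is an $(n-2)$-connected closed $(n-1)$-manifold, that is, a homotopy sphere.

Conversely, let $X$ be a homotopy sphere with $g<0$ just outside it, and let $V$ be the compact region that it bounds. For $n=2,3$, $V$ is a smooth ball by the theorems of Schoenflies and Alexander. For $n\ge6$, $V$ is simply connected by van Kampen's theorem and acyclic by Alexander duality. Its boundary is simply connected, so it is a smooth ball by [15], Section 9, Proposition A. By the disc theorem ([12], Chapter 8), a diffeomorphism of $\mathbb R^n$ carries $V$ to the unit ball. The outward rays then form an escape, and Proposition 1 applies. □

**Remark 4** Some restriction on the dimensions is needed for (C) ⇒ (B). Mazur [16] constructed a compact contractible 4-manifold that embeds in $\mathbb R^4$ and whose boundary is not simply connected. An equation for this boundary that is positive inside is unlinked. By Theorem 4, it has no modification satisfying H2 and H3.

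**Remark 5** One additional variable removes every obstruction. The solution set of $g(x)=0$, $x_{n+1}=0$ lies in a hyperplane of $\mathbb R^{n+1}$. By Lemma 3 and Proposition 1, this system has a modification satisfying H2 and H3⁺.

## 5 Examples

### 5.1 Knots and chains

With $\mathrm i=\sqrt{-1}$, the two real equations

$$
g_1+\mathrm i g_2=(1+\|x\|^2)(2x_1+2\mathrm i x_2)^2-\big(2x_3+\mathrm i(\|x\|^2-1)\big)^3=0
$$

define a trefoil knot in $\mathbb R^3$. It is the stereographic image of $\{z_1^2=z_2^3\}\cap S^3$. By Theorem 3(ii), no pair of smooth equations for this curve satisfies both H2 and H3.

Adding a box that contains the curve in its interior does not help. In that case H2 is automatic, and Theorem 1 would give a contraction of $X$ in $\Omega\setminus X_\varepsilon\subset\mathbb R^3\setminus X_\varepsilon$. The argument of Case II shows that this is impossible, so H3 itself fails.

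Next, let $X$ be a chain of $k$ round circles, in which neighbours have linking number $\pm1$ and other pairs have linking number zero. Each circle is the regular zero set of a complex-valued polynomial, and the product of these polynomials describes $X$. For any equations describing $X$ regularly, the linking matrix modulo 2 is tridiagonal with ones next to the diagonal. Its rank is therefore at least $k-1$. Under the hypotheses of Theorem 2, there are at least $k-1$ infeasible stationary points, however the equations are written.

### 5.2 Sharpness of the bound $2m\ge n+2$

**Proposition 2** *Let $m\ge2$ and $2m\le n+1$. Then there is a map $g:\mathbb R^n\to\mathbb R^m$ satisfying H1 such that no $m$ smooth equations with the same solution set satisfy H2 and H3.*

*Proof* Put $a_1=q$ and $a_2=m-1$. Then $a_1+a_2=n-1$ and $1\le a_i\le q$. Take disjoint round spheres $S_1,S_2\subset\mathbb R^n$ of these dimensions with linking number one. Choose disjoint tubular neighbourhoods $S_i\times\mathbb R^{q+1-a_i}\times\mathbb R^{m-1}$ with coordinates $(s,v,w)$, and put $G=(\|v\|^2-1,w)$ on them.

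Let $e_1=(1,0,\dots,0)^T$. The value of $G$ is a nonpositive multiple of $e_1$ only on the compact set $\{\|v\|\le1,\ w=0\}$. Take a cutoff function $\omega$ that equals one near this set and has compact support in the tubes. Then $g=\omega G+(1-\omega)e_1$ satisfies H1, with $X=\{\|v\|=1,\ w=0\}$.

The set $X$ contains a parallel copy $S_i'$ of each $S_i$. For any regular equations describing $X$, the set $X_\varepsilon$ contains a small displacement of $S_2'$, and this has linking number $\pm1$ with $S_1'\subset X$. So the equations are not unlinked, and Theorem 1 applies. □

### 5.3 The role of H2

The equation $g=16(x_1^2+x_2^2)-(\|x\|^2+3)^2=0$ defines a torus in $\mathbb R^3$, and $\tilde X$ is its closed exterior. The only critical point of $g$ in $\tilde X$ is the origin. By Theorem 4, every modification satisfying H2 has an infeasible stationary point.

However, $W=\mathbb R^3\setminus\{(0,0,s):s\ge0\}$ is star-shaped about $(0,0,-1)$. Let $\Theta:W\to\mathbb R^3$ be given by Lemma 4 and fix a neighbourhood of $X$. Then $g\circ\Theta^{-1}$ is a modification satisfying H3⁺, because the stationary point has been sent to infinity. The torus is not contractible inside its outer parallel copy, so H2 cannot be omitted from Theorem 1 or Theorem 4.

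### 5.4 Two test problems

Problem HS7 of [17] has the constraint $g=(1+x_1^2)^2+x_2^2-4=0$. The initial point in [1], Table 1, selects the side $g\le0$. The origin is an interior point of this set and $\nabla g(0)=0$, so H3 fails there. Thus H3 does not automatically hold at interior points, contrary to [1], Remark 7(ii). With the opposite sign, H2 and H3 both hold, in agreement with Theorem 4.

For HS8, the initial point in [1] selects $\tilde X=\{x\in\mathbb R^2:\|x\|^2\le25,\ x_1x_2\le9\}$. This set is star-shaped, while $X$ consists of four points. So H3 fails by Theorem 1(i). By Theorem 3(i), a modification restores it.

## 6 Conclusions

In this paper, the CQ that controls the penalty parameter in the PDIP algorithms [1, 3] is shown to restrict how the feasible set lies in space. For smooth data, with bounded level sets of the gap and a convex region defined by the inequalities, the feasible set must be unlinked from the neighbouring level sets of the equations. For $m\ge2$ equations without inequalities, this is the exact condition for restoring the CQ when $3m\ge n+6$ or $n=3$, and it holds for all systems exactly when $2m\ge n+2$. In these dimensions, H3 can be weaker than linear independence for given equations, but it admits no additional compact feasible sets.

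## 7 Results and discussion

The results concern the scope of the convergence theory. A failure of H3 does not imply that a particular run of an algorithm fails. Likewise, the modifications of Section 4 are built from a knowledge of $X$ and are not a numerical procedure.

Several questions remain open. First, for $m\ge2$, $n\ge4$, $2m\le n+1$ and $3m\le n+5$, we have proved only (A) ⇒ (B) ⇒ (C), together with the description of (A) in Proposition 1. We do not know whether H3 admits more feasible sets than H3⁺ in this range. Second, the converse results have not been extended to problems with inequality constraints. Third, it would be useful to know when H2 and H3 can be achieved with polynomial equations, and at what degree.
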